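# Multispin Ising spin glasses: a sharp threshold for glassy ferromagnetism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the equilibrium states of the infinite-range Ising $p$-spin glass, $p\ge3$, with an $r$-spin ferromagnetic interaction, $r\ge2$. At each temperature $T$, a glassy ferromagnet exists if $r$ is below a threshold $r_*(p,T)$ and does not exist if $r$ is above it. We prove that $r_*\sim\sqrt{\tfrac32p\log p}\,/|f(T)|$ as $p\to\infty$ at fixed $T$, where $f$ is the free energy of the random energy model. For every finite $p\geq 3$ we show that, below the zero-field glass temperature $T_c$, the Almeida–Thouless line is the exact limit of replica symmetry in an external field, and hence in the effective field of the ferromagnet for any $r$. For $r\ge p$ no equilibrium state is glassy at $T\ge T_c$. For $r=p$, the absence of glassiness on the Nishimori line extends to the whole region above that line.

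## 1 Introduction

A spin system with both random and uniform couplings can be magnetized and still be glassy. Whether this happens matters for error-correcting codes and related inference problems, where the magnetized state carries the signal. The Ising $p$-spin glass with an $r$-spin ferromagnetic term is a natural test case, since the two interactions can be varied independently.

Building on [2–4], Gillin, Nishimori and Sherrington [1] obtained its phase diagrams by the replica method. Their exact result is that, for $r=p$ and on the Nishimori line, the magnetization and the overlap have the same distribution, so the ferromagnet there is not glassy. They also found a non-glassy ferromagnet for $r=p\to\infty$, whereas Dorlas and Wedagedera [5] found a glassy one by sending $p\to\infty$ first. The crossover between these limits was not located.

Much has since been proved for $r=p$. The free energy on the Nishimori line is known [6,7], as is the zero-field transition [8,9]. Pei [10] proved, with computer assistance, a two-temperature form of the reentrance near the triple point predicted in [11]. For the model in a field, Jagannath and Tobasco [12] characterized the Parisi measure and identified the Almeida–Thouless (AT) line with the phase boundary outside a bounded set of parameters. Lopatto [13] proved that the AT line is exact for $p=2$. Mourrat and Schertzer [14] showed that the AT criterion can fail for mixed models.

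Our main purpose is to treat general $r$, where there is no gauge identity. We find that, for large $p$ at fixed temperature, the glassy ferromagnet disappears at $r$ of order $\sqrt{p\log p}$, far below $r=p$, and we determine the constant. The main tool is a comparison between the law of the local field and its law on the Nishimori line. It also gives exact results at every finite $p$.

In §2 we reduce the ferromagnet to a glass in an effective field, and §3 treats that glass. The phase diagrams for general $r$ are in §4, and §5 returns to the Nishimori line. Proofs of the theorems are in the appendices.

## 2 The constrained magnetization and the effective field

Let $p\ge3$ be an integer, $\sigma\in\{\pm1\}^N$ and $M=N^{-1}\sum_i\sigma_i$. The Hamiltonian is

$$\mathcal H=\sum_{|I|=p}J_I\prod_{i\in I}\sigma_i-\frac{NJ_0}{r}M^r,\qquad J_0>0, \tag{1}$$

where the $J_I$ are independent centred Gaussians of variance $p!/(2N^{p-1})$. It differs from the Hamiltonian of [1], with $J=1$, by a bounded term. We write $\beta=1/T$, $K=\beta J_0$ and $\tau=p\beta^2/2$.

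Let $P(h)$ be the limit of $N^{-1}\mathbb E\log Z$ for the random term alone, with an additional weight $e^{hNM}$. Thus $h$ includes a factor $\beta$. This limit is the minimum of the Parisi functional [15], attained at a unique *Parisi measure* $\mu_h$ [16]. The function $P$ is even and convex, and $P(h)-|h|$ is nonnegative and bounded. It is differentiable with $|P'|<1$, because the Parisi functional of $\mu_h$ touches it from above at $h$. Put

$$\phi(m)=\inf_h\,[P(h)-hm],\qquad F(m)=\phi(m)+Km^r/r .$$

Then $\phi$ is concave, $\phi(0)=P(0)$ and $\phi(1)=0$.

If $P'(h)=m$, differentiability and Gaussian concentration show that $M$ concentrates at $m$ in the field $h$. Hence the sum over $|M-m|\le\delta$ in the full model has exponential rate $F(m)+o_\delta(1)$. It follows that $N^{-1}\mathbb E\log Z\to\max_{[0,1]}F$, and that $M$ (or $|M|$, for even $r$) concentrates on the maximizers. This is the reduction of [1]; see [17,10] for rigorous versions in related settings.

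We call a maximizer $m\in[0,1]$ of $F$ an *equilibrium*, and a *ferromagnet* if $m>0$. This makes sense for all real $r\ge2$. By concavity of $\phi$, its *effective field* $h=Km^{r-1}$ satisfies $P'(h)=m$. In particular $m<1$. The equilibrium is *glassy* if $\mu_h$ is not a point mass.

With $D(m)=\phi(0)-\phi(m)$, comparison with $0$ and $1$ gives

$$D(m)\le hm/r,\qquad K(1-m^r)/r\le\phi(m). \tag{2}$$

We use two monotonicity properties.

**(M1)** If $K<K'$, any corresponding equilibria satisfy $m\le m'$. To see this, add the two optimality inequalities. Consequently $h\le h'$, strictly if $m'>0$.

**(M2)** If $m>0$ is an equilibrium with effective field $h$ for some $r$, the same is true for every smaller $r\ge2$, with $K=h/m^{r-1}$. Indeed,
$$F(x)-F(m)=\phi(x)-\phi(m)+hm\int_1^{x/m}u^{r-1}du,$$
and the integral is nondecreasing in $r$.

Let $r_*(p,T)$ be the supremum of the $r\ge2$ for which a glassy ferromagnet occurs at temperature $T$ for some $J_0$. Set $r_*=2$ if there are none. By (M2), one occurs for every $2\le r<r_*$.

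## 3 The Ising $p$-spin glass in a field

Let $Y=h+\sqrt t\,Z$, with $Z$ standard Gaussian, and define

$$\hat m=\mathbb E\tanh Y,\quad \hat q=\mathbb E\tanh^2Y,\quad S_k=\mathbb E\operatorname{sech}^kY,\quad Q(t)=(t/\tau)^{1/(p-1)} .$$

The Parisi functional at the point mass $\delta_{Q(t)}$, $0\le t\le\tau$, is

$$P_{\rm RS}(h,t)=\log2+\frac{\beta^2}4+\psi(h,t)+\frac{p-1}{2p}\,tQ(t),\qquad \psi=\mathbb E\log\cosh Y-\frac t2 .$$

Thus $P\le P_{\rm RS}$, $\partial_hP_{\rm RS}=\hat m$ and $\partial_tP_{\rm RS}=(Q-\hat q)/2$. A *solution* is a pair $h>0$, $t\in(0,\tau)$ with $\hat q(h,t)=Q(t)=:q$. Its AT parameter is

$$\alpha=(p-1)\,tS_4/q=S_4/Q'(t).$$

We use the criterion of [12, Proposition 1.1], in the following time scale. Start $X$ at $h$, run it as a Brownian motion on $[0,t]$, and let $dX_s=\tanh X_s\,ds+dB_s$ afterwards. Put $\Gamma(s)=\mathbb E\tanh^2X_s$ for $s\ge t$, and $\Gamma(s)=\mathbb E(\mathbb E[\tanh X_t\mid X_s])^2$ for $s\le t$. Then $\mu_h=\delta_{Q(t)}$ if and only if

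$$G(u):=\int_t^u(\Gamma-Q)\,ds\le0\quad\text{for all }u\in[0,\tau]. \tag{3}$$

For $h>0$ or $t>0$, examining $u$ near $t$ shows that (3) requires $0<t<\tau$, $\hat q=Q$ and $\alpha\le1$.

The diagonal $h=t$ corresponds to the Nishimori line. Define

$$\Psi(t)=\hat q(t,t),\qquad \eta(t)=\frac{t\Psi'(t)}{\Psi(t)},\qquad g=\frac\Psi Q,\qquad W(t)=\frac12\int_0^t(\Psi-Q)\,ds .$$

By Lemma A1, $\eta$ decreases strictly from $1$ to $0$. Let $t_s$ solve $\eta(t_s)=1/(p-1)$. Then $g$ increases from $0$ on $(0,t_s)$ and decreases afterwards.

Define $\beta_s$ by $g(t_s)=1$. For $\beta>\beta_s$ we have $\{g>1\}=(t_-,t_+)$ with $t_-<t_s<t_+<\tau$, and we put $q_+=Q(t_+)$. The function $W$ increases with $\beta$. Let $\beta_c=1/T_c$ be the largest $\beta$ for which $W\le0$ everywhere. For $\beta>\beta_c$, the unique maximizer of $W$ is $t_+$.

At $h=t=0$ we have $G=2W$. At $h=0<t$, the Gaussian Poincaré inequality gives $\hat q\le tS_4$, so $\alpha>1$. Thus $\mu_0$ is a point mass exactly when $T\ge T_c$, as in [8,9], and then $P(0)=\log2+\beta^2/4$.

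Throughout, $L_p=\sqrt{\tfrac32\,p\log p}$.

**Theorem 1.** *For $\beta>\beta_s$ there is exactly one solution with $h\le t$ and $\alpha=1$. Call its field $h_{\rm AT}$.*

*(a) For every $h\ge h_{\rm AT}$, $\mu_h$ is a point mass.*

*(b) If $T<T_c$, then $\mu_h$ is not a point mass for any $0\le h<h_{\rm AT}$.*

*(c) Fix any $\beta>0$ and let $p\to\infty$. Then eventually $\beta>\beta_s$, and $h_{\rm AT}\sim\beta L_p$. There is $A=A(\beta)$ such that, for large $p$, $\mu_h$ is not a point mass for $A\le h<h_{\rm AT}$.*

The proof is in Appendix B.

## 4 Phase diagrams for general $r$

We begin with finite $p$.

**Theorem 2.** *Let $p\ge3$.*

*(a) Let $T<T_c$ and $r\ge2$. An equilibrium is glassy if and only if $\beta J_0m^{r-1}<h_{\rm AT}$. There is $J_*(T)\in(0,\infty)$ such that all equilibria are glassy for $J_0<J_*$, and all are non-glassy ferromagnets for $J_0>J_*$.*

*(b) Let $T\ge T_c$ and $r\ge p$. Then no equilibrium is glassy, for any $J_0$. In particular $r_*(p,T)\le p$.*

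For large $p$ the bound in (b) is far from the truth. The free energy $f(T)$ of the random energy model [18] is given by $|f(T)|=T\ell(\beta)$, where

$$\ell(\beta)=\begin{cases}\log2+\beta^2/4,&\beta\le2\sqrt{\log2},\\ \beta\sqrt{\log2},&\beta\ge2\sqrt{\log2}.\end{cases}$$

Note that $|f(T)|\ge\sqrt{\log 2}$. When $\beta>\beta_s$, let $m_{\rm AT}=P'(h_{\rm AT})$ and $J_{\rm AT}=T\,h_{\rm AT}/m_{\rm AT}^{r-1}$.

**Theorem 3.** *For every fixed $T>0$,*

$$r_*(p,T)\sim\frac{L_p}{|f(T)|}\qquad(p\to\infty).$$

*More precisely, fix $\varepsilon\in(0,1)$. The following hold for all large $p$.*

*(a) If $r\ge(1+\varepsilon)L_p/|f(T)|$, no ferromagnet is glassy, for any $J_0$. If $r\ge(1+\varepsilon)L_p/\sqrt{\log2}$, this holds simultaneously at all temperatures at least $T$.*

*(b) If $2\le r\le(1-\varepsilon)L_p/|f(T)|$, then $J_{\rm AT}\sim L_p$, uniformly in $r$. All equilibria are non-glassy ferromagnets for $J_0\ge J_{\rm AT}$. For a constant $C=C(T,\varepsilon)$, all are glassy ferromagnets for*

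$$\max\{C,(1+\varepsilon)r|f(T)|\}\le J_0<J_{\rm AT}.$$

*(c) If $r=r(p)\to\infty$, ferromagnetism sets in at a coupling $J_c\sim r|f(T)|$. If $r$ also satisfies the bound in (b), the whole interval $J_c<J_0<J_{\rm AT}$ is glassy.*

Both theorems are proved in Appendix C.

The threshold has a simple explanation. The onset of ferromagnetism moves to $J_0\approx r|f|$ as $r$ grows, while the AT line stays at $J_0\approx L_p$. The glassy phase vanishes when the two meet.

At fixed $r$ and $T$, the glassy interval becomes unbounded as $p\to\infty$, in agreement with [5]. The behaviour found in [1] for $r=p\to\infty$ already holds for $r\ge(1+\varepsilon)L_p/\sqrt{\log2}$.

The values $r_1,r_2$ tabulated in [1], which are close to $p$, are defined on the spinodal line. They concern metastable states and are different quantities from $r_*$.

## 5 The Nishimori line and the region above it

For $r=p$ the Nishimori line is $J_0=J_{\rm N}:=p\beta/2$, or $K=\tau$. Its high-temperature side is $J_0>J_{\rm N}$. Write $R=N^{-1}\sum_i\sigma_i^1\sigma_i^2$, and let $\langle\cdot\rangle_{m,\delta}$ be the average over replicas conditioned on $|M-m|\le\delta$.

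**Theorem 4.** *Let $r=p\ge3$.*

*(a) No equilibrium with $J_0\ge J_{\rm N}$ is glassy. Moreover $J_*(T)<J_{\rm N}(T)$ for all $T<T_c$.*

*(b) Let $m$ be any non-glassy ferromagnet, with Parisi measure $\delta_q$. Then $m-q$ has the sign of $J_0-J_{\rm N}$, and*

$$\lim_{\delta\downarrow0}\limsup_{N\to\infty}\mathbb E\langle(R-q)^2\rangle_{m,\delta}=0 .$$

By (M1), at each $T$ the equilibrium is unique for all but countably many $J_0$. When it is unique and is a non-glassy ferromagnet, the distributions $P_m$ and $P_q$ of [1] therefore converge to point masses at $m$ and $q$, symmetrized for even $p$. The two points coincide exactly on the Nishimori line. The proof is in Appendix D.

## 6 Conclusions

We have located the crossover between glassy and non-glassy equilibrium ferromagnetism at $r\sim L_p/|f(T)|$, for large $p$ at fixed $T$. For every $p\ge3$ and $T<T_c$, we have shown that the AT field alone decides whether an equilibrium is glassy.

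We have not determined the type of replica symmetry breaking in the glassy ferromagnet, or the spinodal lines. For a given finite $p$ and $T<T_c$, we have also not decided in general whether the effective field crosses $h_{\rm AT}$ continuously at $J_*$ or jumps over it.

## Appendix A. Comparison with the Nishimori line

Put $\kappa=h/t$, $U=\mathbb E[\tanh Y\operatorname{sech}^2Y]$ and $V=S_2-S_4$. The symmetrized density of $Y$ is

$$(2\pi t)^{-1/2}e^{-h^2/2t}\,e^{-y^2/2t}\cosh\kappa y, \tag{A.1}$$

and $\mathbb Ew(Y)=\mathbb E[w(Y)\tanh\kappa Y]$ for odd $w$. So for $h>0$ both $\hat m-\hat q$ and $U-V$ have the sign of $h-t$. Also $\hat q$ increases and $S_k$ decreases in $h\ge0$. Differentiation gives

$$\hat q_h=2U,\qquad \hat q_t=S_4-2V,\qquad \hat m_h=S_2,\qquad \hat m_t=-U .$$

Hence $\Psi'(t)=S_4(t,t)\le1-\Psi(t)$, and so $\Psi(t)\le1-e^{-t}$. The Poincaré inequality is strict for $\tanh$, and gives

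$$tS_4>\hat q-\hat m^2\ge\hat q(1-\hat q)\qquad(0\le h\le t). \tag{A.2}$$

In particular $\eta>1-\Psi$.

The shape of $W$ is also studied in [8–10]. We need the following form of it.

**Lemma A1.** *$\Psi$ is concave, and $\eta$ decreases strictly from $1$ to $0$.*

*Proof.* By (A.1), $\Psi'(t)=e^{-t/2}\mathbb E\operatorname{sech}^3(\sqrt tZ)$, which is decreasing. Moreover

$$\lambda(t):=-\frac{t\Psi''}{\Psi'}=\frac{t+1-\langle z^2\rangle_t}{2},$$

where $\langle\cdot\rangle_t$ has weight $e^{-z^2/2}\operatorname{sech}^3(\sqrt tz)$. The derivative of $\langle z^2\rangle_t$ is a negative multiple of the covariance of $z^2$ and $z\tanh(\sqrt tz)$. Both increase in $|z|$, so this derivative is nonpositive and $\lambda$ increases strictly. Therefore

$$\frac1{\eta(t)}=\int_0^1\frac{\Psi'(at)}{\Psi'(t)}\,da=\int_0^1\exp\Big(\int_a^1\lambda(ut)\,\frac{du}u\Big)da$$

increases strictly. The limits follow from $\Psi'(0)=1$ and the exponential decay of $\Psi'$. ∎

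In particular,

$$1-\lambda-\eta=t\eta'/\eta\le0. \tag{A.3}$$

Let $\rho=S_2(h,t)/S_2(t,t)$. Call a solution *good* if either

- $h\le t$ and $\alpha\le1$, or
- $h\ge t$ and $(p-1)\rho\,\eta(t)\le1$.

**Lemma A2.** *A good solution has $\mu_h=\delta_q$, $\alpha\le1$ and $q>(p-2)/(p-1)$. Every solution with $h\ge t$ has $\Gamma\ge\Psi$ on $[t,\tau]$.*

The split according to the sign of $h-t$, the transition kernel below and the treatment of $s\le t$ follow Lopatto's proof for $p=2$ [13].

*Proof.* Let $\varphi_v$ be the centred Gaussian density of variance $v$. From time $t$ to time $s\geq t$, the process $X$ has kernel

$$e^{-(s-t)/2}\,\frac{\cosh y}{\cosh x}\,\varphi_{s-t}(y-x). \tag{A.4}$$

By (A.1), the density of $|X_s|$ divided by that of $|s+\sqrt sZ|$ is proportional to

$$\mathbb E\,\varrho\Big(\frac tsy+\sqrt{\frac{t(s-t)}s}\,Z\Big),\qquad \varrho(x)=\frac{\cosh\kappa x}{\cosh x}.$$

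This ratio is nonincreasing in $y\ge0$ if $\kappa\le1$, and nondecreasing if $\kappa\ge1$. For $\kappa=1$ we have $\Gamma=\Psi$.

Since $d\tanh X_s=\operatorname{sech}^2X_s\,dB_s$, Itô's formula gives

$$\Gamma'=\mathbb E\operatorname{sech}^4X_s,\qquad \Gamma''=4\,\mathbb E\operatorname{sech}^4X_s-6\,\mathbb E\operatorname{sech}^6X_s .$$

We compare these with their values for $\kappa=1$. We use Chebyshev's association inequality, under the law of $|s+\sqrt sZ|$ or that law reweighted by $\operatorname{sech}^2$ or $\operatorname{sech}^4$.

*Case $h\le t$.* The comparison gives $\Gamma\le\Psi$, $\Gamma'\ge\Psi'$ and $\Gamma''/\Gamma'\le\Psi''/\Psi'$. Put $\zeta=s\Gamma'/\Gamma$, so that $\zeta\ge\eta$. By (A.3),

$$s\zeta'/\zeta=1+s\Gamma''/\Gamma'-\zeta\le1-\lambda-\eta\le0 .$$

For a good solution, $\zeta(s)\le\zeta(t)=\alpha/(p-1)\le1/(p-1)$. Integrating gives $\Gamma\le Q$ on $[t,\tau]$. By (A.2), $1-q<1/(p-1)$.

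*Case $h\ge t$.* The comparison gives $\Gamma\ge\Psi$ and $\Gamma'/(1-\Gamma)\le\Psi'/(1-\Psi)$. Thus $(1-\Gamma)/(1-\Psi)$ is nondecreasing from its initial value $\rho\le1$, and

$$\Gamma\le\bar\Gamma:=1-\rho+\rho\Psi,\qquad\bar\Gamma(t)=q .$$

Since $\bar\Gamma\ge\Psi$, a good solution has $s\bar\Gamma'/\bar\Gamma\le\rho\,\eta(s)\le1/(p-1)$ for $s\geq t$. Again $\Gamma\le Q$ on $[t,\tau]$, and differentiating at $t$ gives $\alpha\le1$. Also $1-q=\rho(1-\Psi(t))<\rho\,\eta(t)\le1/(p-1)$.

Finally, let $s\le t$. In both cases, the conditional Poincaré inequality and the concavity of $Q$ give

$$q-\Gamma(s)\le(t-s)S_4\le(t-s)Q'(t)\le q-Q(s).$$

This proves (3). ∎

## Appendix B. The Almeida–Thouless line

Fix $\beta$. For each $t$ there is at most one solution $h=h(t)>0$. Where it exists it is smooth, $h(t)-t$ has the sign of $Q-\Psi$, and $2Uh'=Q'-S_4+2V$. Hence

$$h'\ge V/U>0\quad\text{if }\alpha\le1, \tag{B.1}$$

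with $h'=V/U$ if $\alpha=1$.

**Lemma B1.** *At a solution with $h\le t$ and $\alpha=1$, we have $d\alpha/dt<0$ along the solution curve.*

*Proof.* Put
$$c=\mathbb E[\tanh^2Y\operatorname{sech}^4Y]/S_4,\qquad u=\mathbb E[\tanh Y\operatorname{sech}^4Y]/S_4 .$$
Then $\partial_hS_4=-4uS_4$ and $\partial_tS_4=(10c-2)S_4$, so

$$\frac{d\log\alpha}{dt}=\frac{p-2}{(p-1)t}-\Theta,\qquad \Theta=2-10c+\frac{4uV}U .$$

We bound the terms in $\Theta$. First, $\tanh\kappa y\ge\kappa\tanh y$ for $y\ge0$, so $u\ge\kappa c$.

Second, $U/V$ is the average of $\tanh\kappa y/\tanh y$ with weight $e^{-y^2/2t}\cosh\kappa y\,\tanh^2y\operatorname{sech}^2y$. The averaged function is nondecreasing in $|y|$, so dropping the factor $e^{-y^2/2t}$ can only increase the average. Let $S_2^0,U^0,V^0$ be the integrals corresponding to $S_2,U,V$ against $e^{\kappa y}dy$. Integration by parts gives $2U^0=\kappa S_2^0$ and $3V^0=S_2^0+\kappa U^0$. Hence

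$$V/U\ge(2+\kappa^2)/(3\kappa).$$

Third, use $\mathbb Ew'(Y)=\mathbb E[(Y/t-\kappa)w(Y)]$. The choice $w=\operatorname{sech}^4$ gives $4u\le\kappa$. The choice $w=\tanh\operatorname{sech}^4$, together with $y\tanh y\ge\tanh^2y$, gives $1-5c\ge c/t-\kappa u$. Therefore

$$c\le\frac{t(4+\kappa^2)}{4(5t+1)} .$$

Since $(4+\kappa^2)(22-4\kappa^2)<96$, these bounds yield

$$\Theta\ge2-\frac{22-4\kappa^2}3\,c>2-\frac{8t}{5t+1}=\frac{2(t+1)}{5t+1}.$$

Using $(t-1)^2\ge0$ and Lemma A2, we conclude that

$$t\Theta>\frac{2t}{2+t}\ge1-e^{-t}\ge\Psi(t)\ge q>\frac{p-2}{p-1}.\qquad∎$$

**Proof of Theorem 1(a,b).** For $t\in[t_+,\tau)$ a solution exists and has $h\ge t$. It is good because $t>t_s$. On this range $h(t)$ increases from $t_+$ to infinity.

Solutions with $h\le t$ have $t\in[t_-,t_+]$. Let $\mathcal A$ be the set of such $t$ for which there is a solution with $\alpha\le1$. It contains $t_+$, where $\alpha=(p-1)\eta(t_+)<1$. For $h\le t$ we have $\alpha\ge(p-1)\eta(t)$, strictly if $h<t$. Hence $\mathcal A\subset(t_s,t_+]$.

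Increase $t$ from any point of $\mathcal A$. By (B.1) the solution persists while $\alpha\le1$. By Lemma B1, $\alpha$ is then below $1$ all the way to $t_+$. So $\mathcal A$ is an interval, with some left endpoint $t_{\rm AT}$.

The limit of $h(t)$ at $t_{\rm AT}$ is positive, because $\alpha>1$ at zero field. Thus $t_{\rm AT}\in\mathcal A$, and by minimality $\alpha=1$ there. It is the only such point. The good solutions with $t\in[t_{\rm AT},\tau)$ cover all $h\ge h_{\rm AT}$, which proves (a).

It follows that

$$\text{if }0<h<h_{\rm AT}\text{ and }\mu_h=\delta_{Q(t)},\ \text{ then } t<t_-\text{ and }h>t. \tag{B.2}$$

For such a solution, Lemma A2 gives $G(t_+)\ge2(W(t_+)-W(t))$. This is positive when $T<T_c$, contradicting (3). The case $h=0$ was treated in §3. This proves (b).

**Proof of Theorem 1(c).** From (A.1) and $\operatorname{sech}y\le2e^{-y}$ we have, with absolute constants,

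$$S_2\asymp S_4\asymp t^{-1/2}e^{-h^2/2t}\qquad(0\le h\le t,\ t\ge1), \tag{B.3}$$

$$S_2\le S_1\le2e^{-h/2}\qquad(h\ge t). \tag{B.4}$$

By (B.4), $1-\Psi(\tau/2)$ is exponentially small in $p$. On the other hand, $1-Q(s)\ge(1-s/\tau)/(p-1)$. So for large $p$ we have $g(\tau/2)>1$, which means $\beta>\beta_s$ and $t_-<\tau/2$.

At the AT point, Lemma A2 gives $q^{p-1}>1/4$, so $t\asymp p$. The equation $\alpha=1$ gives $S_4\asymp p^{-2}$. By (B.3), $1-q\asymp p^{-2}$, and hence

$$t_{\rm AT}\sim\tau,\qquad e^{-h_{\rm AT}^2/2t_{\rm AT}}\asymp p^{-3/2},\qquad 1-m_{\rm AT}=O(p^{-3/2}). \tag{B.5}$$

The last estimate uses $1-\hat m\le S_2+2\mathbb P(Y<0)$. In particular $h_{\rm AT}\sim\beta L_p$.

For a solution as in (B.2), formulas (A.4) and (B.4) give

$$1-\Gamma(s)\le\mathbb E\operatorname{sech}X_s=e^{-(s-t)/2}S_1\le2e^{-(s-t)/2}e^{-h/2}.$$

Therefore

$$G(\tau)\ge\int_{\tau/2}^\tau(1-Q)\,ds-4e^{-h/2}\ge\frac{\beta^2}{16}-4e^{-h/2}.$$

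This is positive for $h\ge A(\beta)$, contradicting (3). ∎

## Appendix C. Proofs for §4

### C.1 Proof of Theorem 2

Part (a) follows from Theorem 1 and (M1). The threshold is positive because $h\le K$. It is finite because (2) forces $m\to1$ as $K\to\infty$.

For (b), the state $m=0$ is non-glassy, and by (M2) we may take $r=p$. Define

$$\bar\phi(m)=\inf_{h\in\mathbb R,\ 0\le t\le\tau}[P_{\rm RS}(h,t)-hm],\qquad \bar F(m)=\bar\phi(m)+Km^p/p .$$

Then $\bar\phi\ge\phi$. Equality holds at $m=1$ (take $t=\tau$, $h\to\infty$), and at $m=0$ because $T\ge T_c$.

Since $\frac d{dt}\psi(t,t)=\Psi/2$, the choice $h=t=\tau m^{p-1}$ gives, at any temperature,

$$\phi(m)\le\bar\phi(m)\le\log2+\frac{\beta^2}4+W(\tau m^{p-1})-\frac{\tau m^p}p . \tag{C.1}$$

A bound along this diagonal is also used in [10]. If $\beta>\beta_s$, equality holds throughout at $m=q_+$, because $(t_+,t_+)$ is good.

Let $m>0$ maximize the upper semicontinuous function $\bar F$. Then $m<1$, since $\bar F(1)=F(1)<\max F$. For $m'>m$ close to $m$, take a minimizer $(h',t')$ in the definition of $\bar\phi(m')$. We have

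$$K(m'^p-m^p)/p\le\bar\phi(m)-\bar\phi(m')\le h'(m'-m).$$

These minimizers stay bounded as $m'\downarrow m$. A limit point is a minimizer $(h,t)$ for $m$ with $h\ge Km^{p-1}>0$. By the formulas for the derivatives of $P_{\rm RS}$, it is a solution with $\hat m=m$.

**Step 1: $h\ge t$.** Suppose $h<t$. Then $\Psi(t)>Q(t)$, so $\beta>\beta_s$ and $m<q<q_+$.

The function $W(s)/Q(s)^p$ is a positive constant times the average of $g-1$ over $[0,s]$ with weight $Q$. It increases strictly on $(0,t_s]$, because $g$ does. It also increases strictly on $(t_s,t_+)$, because there $g-1>0\ge W$.

Write $\bar D=\bar\phi(0)-\bar\phi$. By (C.1), $\bar D(m)/m^p>\bar D(q_+)/q_+^p$. Now

$$\bar F(x)-\bar F(0)=x^p\big(K/p-\bar D(x)/x^p\big)$$

is nonnegative at $x=m$. It is therefore strictly larger at $x=q_+$, a contradiction.

**Step 2: $(p-1)\rho\,\eta(t)<1$.** The inequalities $\bar F(m)\ge\bar F(0)$ and $Km^{p-1}\le h$ imply

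$$\Lambda(h,t):=(p-1)\big(h\hat m-\tfrac12t\hat q\big)-p\,\psi\le0 . \tag{C.2}$$

Suppose that $(p-1)\rho\,\eta(t)\ge1$. Then $t\le t_s$, so

$$\Lambda(t,t)=\tfrac12\int_0^t\big((p-1)\eta-1\big)\Psi\,ds>0 .$$

For $t$ fixed,

$$\frac{\partial_h\Lambda}{\hat m}=(p-1)\,S_2\cdot\frac h{\hat m}\cdot\Big(1-\frac{tU}{hS_2}\Big)-1 . \tag{C.3}$$

The factor $h/\hat m$ is nondecreasing in $h$, because $\hat m_{hh}=-2U<0$.

The factor in parentheses is also nondecreasing. Indeed, $\operatorname{sech}^2y=\prod_{k\ge1}\big(1+y^2/((k-\frac12)\pi)^2\big)^{-2}$ is a positive mixture of functions $e^{-\omega y^2}$. Gaussian averaging shows that $S_2$ is a positive mixture of exponentials in $h^2$. So $\log S_2$ is convex in $h^2$, and its derivative in that variable is $-U/(hS_2)$.

At $h=t$, the product of the three factors following $p-1$ in (C.3) equals $\eta(t)>0$. At any $h'\in[t,h]$ it is therefore at least $\rho(h',t)\eta(t)\ge\rho(h,t)\eta(t)$. Thus $\partial_h\Lambda\ge0$ on $[t,h]$, and $\Lambda(h,t)>0$. This contradicts (C.2).

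**Step 3: conclusion.** By Steps 1 and 2, the solution $(h,t)$ and all nearby solutions are good. Hence $P(h)=P_{\rm RS}(h,t)$, $P'(h)=m$ and $\phi(m)=\bar\phi(m)$. By (B.1) and the Cauchy–Schwarz inequality, $P''(h)\ge S_2-U^2/V>0$.

We have shown that $F=\bar F$ at every maximizer of $\bar F$. So every equilibrium maximizes $\bar F$. For a ferromagnet $m$, the field $h$ found above is the only one with $P'(h)=m$, so it is the effective field. Lemma A2 completes the proof. ∎

### C.2 Proof of Theorem 3

We first collect three estimates.

*The zero-field limit.* We have

$$P(0)\le\ell(\beta),\qquad P(0)\to\ell(\beta)\ \text{ uniformly for bounded }\beta. \tag{C.4}$$

This is standard, and we recall a proof. The upper bound follows from the annealed bound and the fact that $P(0)/\beta$ is nonincreasing in $\beta$.

For the lower bound, note that $\int_0^\infty(1-\Psi)=2\log2$, since $\psi(t,t)-t/2\to-\log2$. Also $\int_0^\tau(1-Q)=\beta^2/2$. If $\beta^2<4\log2$, choose $a$ with $\int_0^a(1-\Psi)>\beta^2/2$. Then $W<0$ on $[a,\tau]$. For large $p$ we have $t_s>a$ and $g(a)<1$, so $W\le0$ on $[0,a]$ too. Thus $\liminf\beta_c\ge2\sqrt{\log2}$, and convexity in $\beta$ gives (C.4).

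*Bounds on $\phi$.* Let $H(m)$ be the entropy of a spin with mean $m$. Then

$$\phi(m)\le H(m)+\beta\sqrt{H(m)},\qquad D(m)\ge m^2/2 . \tag{C.5}$$

The first inequality is the usual bound on the maximum of Gaussian variables. For the second, gauge symmetry makes the averaged zero-field Gibbs measure uniform. Jensen's inequality then gives $P(h)\le P(0)+\log\cosh h$. (For $p=2$ this bound is attributed in [10] to Dey and Kang.)

*The field of a ferromagnet.* Combining the two inequalities in (2) gives $D(m)\le m^rP(0)$. By (C.5), a ferromagnet therefore has $m^{r-2}\ge1/(2\ell)$. If $r\to\infty$, then $m\to1$ and $\phi(m)\to0$. By (2) and (C.4),

$$h\ge(1-o(1))\,r\,\ell(\beta)\qquad(p,r\to\infty), \tag{C.6}$$

uniformly in $J_0$ and in bounded $\beta$.

**(a)** Under either hypothesis, (C.6) gives $h\ge(1+\varepsilon/2)\beta L_p$ and $h\ge cL_p$. Here $c>0$ is uniform over the temperatures concerned. A solution at this field exists by the intermediate value theorem. We show that it is good.

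If $h\le t$, then (B.3) gives

$$(p-1)tS_2\le Cp\sqrt\tau\,e^{-h^2/2\tau}=O(p^{-3\varepsilon/2}).$$

Hence $q\to1$ and $\alpha\to0$.

If $h>t$, we use $\Psi'\le1-\Psi$, the concavity of $\Psi$ and (B.4):

$$\rho\,\eta(t)\le S_2\,\frac t{\Psi(t)}\le\frac{2he^{-h/2}}{\Psi(h)}=o(1/p).$$

In both cases Lemma A2 applies.

**(b)** By (B.5), $m_{\rm AT}^r\to1$ uniformly in the stated range of $r$, so $J_{\rm AT}\sim L_p$.

Whenever $K\ge(1+\varepsilon)r\ell$, we have $F(1)>F(0)$. By (2), every equilibrium then satisfies

$$m^r\ge\frac{\varepsilon}{1+\varepsilon},\qquad h\ge\frac{\varepsilon K}{1+\varepsilon}. \tag{C.7}$$

Take $K=\beta J_{\rm AT}$, which exceeds $(1+\varepsilon)r\ell$ for large $p$. We claim that $m_{\rm AT}$ is the only equilibrium.

First, every equilibrium has $m^r\to1$, uniformly in $r$. Along a sequence with bounded $r$, this follows from (2) because $K\to\infty$. Along a sequence with $r\to\infty$, (C.7) gives $m\to1$, and we apply (C.5) and (2). So it suffices to work on the interval $x^r\ge0.9$.

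With $t=t_{\rm AT}$, define

$$F_t(x)=\inf_{h'}[P_{\rm RS}(h',t)-h'x]+Kx^r/r .$$

Then $F_t\ge F$, with equality at $m_{\rm AT}$. For $x<1$, the derivative $F_t'(x)$ has the sign of $\hat m(Kx^{r-1},t)-x$, which vanishes at $m_{\rm AT}$.

On our interval, (B.3) and (B.5) bound the $x$-derivative of $\hat m(Kx^{r-1},t)$ by

$$rK\,S_2(0.9\,h_{\rm AT},t)=O\big(p\log p\cdot p^{-1/2}\cdot p^{-1.2}\big)\to0 .$$

So $m_{\rm AT}$ is the unique maximizer of $F_t$ on the interval, and therefore of $F$. This proves the claim.

By (M1), all equilibria have $h\ge h_{\rm AT}$ for $J_0\ge J_{\rm AT}$, and $h<h_{\rm AT}$ for $J_0<J_{\rm AT}$. By (C.7), $h\ge A(\beta)$ in the stated range of $J_0$, provided $C$ is large enough. Theorem 1(a,c) now gives (b). That range is nonempty for large $p$, so (a) and (b) give the asymptotics of $r_*$.

**(c)** If $K>rP(0)$, then $F(1)>F(0)$ and every equilibrium is a ferromagnet. Conversely, a ferromagnet has $K\ge h\ge(1-o(1))r\ell$ by (C.6). This gives $J_c\sim r|f|$. It also shows that every ferromagnet has $h\ge A(\beta)$ for large $p$, so the last assertion follows as in (b). ∎

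## Appendix D. Proofs for §5

**Part (a).** For $T\ge T_c$ this is Theorem 2(b). Let $T<T_c$ and $K=\tau$. By (C.1),

$$F(m)\le\log2+\beta^2/4+W(\tau m^{p-1}),$$

with equality at $q_+$. So $q_+$ is the only equilibrium, and its field is $t_+>h_{\rm AT}$. By continuity of $F$ and compactness, all equilibria have $h>h_{\rm AT}$ when $K$ is near $\tau$. Thus $J_*<J_{\rm N}$.

**The sign in (b).** Recall that $m-q$ has the sign of $h-t$.

For $T<T_c$, (M1) shows that $h-t_+$ has the sign of $J_0-J_{\rm N}$. On the branch $t\ge t_{\rm AT}$, this is also the sign of $h-t$.

For $T\ge T_c$, Appendix C.1 gives $h\ge t$, and (C.1) shows that a ferromagnet requires $K\ge\tau$. If $K=\tau$, it requires $W(\tau m^{p-1})=0$, so $m=q_+=q$. Conversely, $h=t$ gives $m=q$ and hence $K=\tau$.

**Concentration in (b).** In both temperature ranges the solution $(h,t)$ is good. Put $\xi(x)=x^p/2$, so that $t=\beta^2\xi'(q)$, and let

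$$\Delta(x)=\xi(x)-\xi(q)-\xi'(q)(x-q).$$

We claim that $\Delta>0$ on $[-1,1]\setminus\{q\}$. For even $p$ this is strict convexity. For odd $p$, $\Delta$ is strictly convex on $[0,1]$ and concave on $[-1,0]$. Lemma A2 gives $q^{p-1}>1/4$ and $q>1/2$, so

$$2\Delta(-1)=q^{p-1}\big(p+(p-1)q\big)-1>0 .$$

Define the Gaussian fields

$$\mathcal X=-\sum_IJ_I\prod_{i\in I}\sigma_i,\qquad \mathcal L=-\sum_IJ_I\sum_{i\in I}\sigma_i,\qquad \mathcal Y=\mathcal X-\frac{\xi'(q)}{\xi'(m)}\mathcal L .$$

Their variances are $O(N)$. Direct computation gives

$$\mathbb E\,\mathcal X(\sigma^1)\mathcal X(\sigma^2)=N\xi(R)+O(1),\qquad \mathbb E\,\mathcal X(\sigma^1)\mathcal L(\sigma^2)=N\xi'(M(\sigma^1))R+O(1).$$

Consider the convex function

$$\Phi_N(\epsilon)=\frac1N\,\mathbb E\log\sum_{|M-m|\le\delta}e^{-\beta\mathcal H+\beta\epsilon\mathcal Y},\qquad|\epsilon|\le\tfrac12 .$$

Gaussian integration by parts gives

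$$\Phi_N'(0)=\beta^2\big(\Delta(1)-\mathbb E\langle\Delta(R)\rangle_{m,\delta}\big)+O(\delta)+o(1).$$

Now apply Guerra's interpolation [19] between $\beta(\mathcal X+\epsilon\mathcal Y)$ and $\sqrt t\sum_iZ_i\sigma_i$, with independent standard Gaussians $Z_i$. On the set $|M-m|\le\delta$, the difference of their covariances, divided by $N$, is

$$\beta^2(1+2\epsilon)\big(\Delta(R)+\text{const}\big)+O(\delta+\epsilon^2)+o(1).$$

We have $\Delta\ge0$ and $P(h)=\mathbb E\log2\cosh Y+\beta^2\Delta(1)/2$. Therefore

$$\Phi_N(\epsilon)\le F(m)+\beta^2\epsilon\,\Delta(1)+O(\delta+\epsilon^2)+o(1).$$

By §2, $\Phi_N(0)\ge F(m)-o(1)$. Convexity gives $\Phi_N'(0)\ge(\Phi_N(0)-\Phi_N(-\sqrt\delta))/\sqrt\delta$. Combining these estimates,

$$\limsup_{N\to\infty}\mathbb E\langle\Delta(R)\rangle_{m,\delta}=O(\sqrt\delta).$$

Since $\Delta$ is continuous and vanishes only at $q$, the result follows. ∎

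## References

1. P. Gillin, H. Nishimori and D. Sherrington, *Multispin Ising spin glasses with ferromagnetic interactions*, arXiv:cond-mat/0103292.
2. E. Gardner, Nucl. Phys. B **257** (1985) 747.
3. V. M. de Oliveira and J. F. Fontanari, arXiv:cond-mat/9808146.
4. H. Nishimori and K. Y. M. Wong, Phys. Rev. E **60** (1999) 132.
5. T. C. Dorlas and J. R. Wedagedera, Phys. Rev. Lett. **83** (1999) 4441.
6. S. B. Korada and N. Macris, J. Stat. Phys. **136** (2009) 205.
7. T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala and L. Zdeborová, arXiv:1701.08010.
8. W.-K. Chen, *Phase transition in the spiked random tensor with Rademacher prior*, arXiv:1712.01777.
9. Y. Zhou, *On the Gardner transition in the Ising pure p-spin glass*, arXiv:2408.14630.
10. Y. R. Pei, *Vertical and reentrant ferromagnetic boundaries below the Nishimori point*, arXiv:2609.37479.
11. H. Nishimori, *Reentrance and temperature chaos in the p-spin Ising spin glass*, arXiv:2608.23904.
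12. A. Jagannath and I. Tobasco, Probab. Theory Relat. Fields **167** (2017) 615.
13. P. Lopatto, *Replica symmetry up to the de Almeida–Thouless line in the Sherrington–Kirkpatrick model*, arXiv:2604.11921.
14. J.-C. Mourrat and A. Schertzer, *On the local nature of the de Almeida–Thouless line for mixed p-spin glasses*, arXiv:2602.04383.
15. D. Panchenko, Ann. Probab. **42** (2014) 946.
16. A. Auffinger and W.-K. Chen, Comm. Math. Phys. **335** (2015) 1429.
17. W.-K. Chen, *On the mixed even-spin Sherrington–Kirkpatrick model with ferromagnetic interaction*, arXiv:1105.2604.
18. B. Derrida, Phys. Rev. B **24** (1981) 2613.
19. F. Guerra, Comm. Math. Phys. **233** (2003) 1.
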